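# A Short Proof of Single-Network Asymptotic Normality under Uniform Regularity and Coordinatewise Affinity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments on networks are often analyzed with an incomplete record of who is linked to whom. The main theorem of Wilkins-Reeves et al. (2026) states that a moment estimator built from such a record is asymptotically normal when the error in the fitted network model is small relative to the sampling noise. We give a short, self-contained proof, including the central limit theorem for dependent scores that the original argument imports. The proof consists of two identities with three terms each. It uses no Stein equation, subsequence argument, second derivative of the moments, or inverse of a random matrix. The hypotheses are those of the original theorem, made precise in two respects: the regularity conditions hold uniformly in the sample size, and the affinity-set conditions are stated in corrected form, coordinate by coordinate. Counterexamples show that the theorem fails without these clarifications.

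## 1 INTRODUCTION

When treatment spills over along social ties, an outcome reflects the assignments of many people. If some ties go unrecorded, the analyst can fit a network model and average the estimating equations over the missing edges. Inference then faces two obstacles. The equations contain an estimated parameter, and their summands are dependent because they come from one population.

Wilkins-Reeves, Lubold, Chandrasekhar, and McCormick (2026), henceforth WLCM, address both obstacles in their Theorem 3.2. Their proof combines a general consistency theorem, a second-order Taylor expansion, and the central limit theorem (CLT) of Chandrasekhar et al. (2023). That CLT is phrased in terms of **affinity sets**, which list the summands on which a given summand may depend strongly. It carries the probabilistic work of the theorem.

This paper replaces the whole chain by two identities. The first compares the characteristic function of the score with a Gaussian one, and has one term for each affinity-set condition. The second compares the estimator with the score, and has one term each for graph estimation, nonlinearity, and sampling noise. The only limit theorems we cite are Lévy's continuity theorem and Slutsky's lemma.

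One qualification is needed. Read literally, the hypotheses printed in WLCM do not imply the conclusion, so that version has no proof. We take their regularity conditions to be uniform in $n$, as their own argument does. We also correct the displayed affinity-set conditions and impose them coordinatewise. Under these hypotheses we obtain the full conclusion, in every fixed dimension and with the original rate requirement. Our argument also gives the conclusion under any other reading of the affinity-set conditions for which the CLT invoked by WLCM holds.

Section 2 fixes notation, and Section 3 states the assumptions and the theorem. Appendices A.1–A.3 contain the entire proof. Appendix A.4 gives the counterexamples, on which the proof does not depend.

### 1.1 RELATED WORK

We draw on three lines of work. First, CLTs for network data commonly use the method of Stein (1972), which requires solving a differential equation for each test function and bounding the solution (Chandrasekhar and Jackson, 2016; Kojevnikov et al., 2021; Chandrasekhar et al., 2023). Park (2026) develops design-based moment estimation in the affinity-set framework.

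Second, Tikhomirov (1980) and Bolthausen (1982) apply Stein's idea to complex exponentials. These are the closest antecedents of Lemma A.1. The three-term splitting is Bolthausen's, and integrating an approximate differential equation for the characteristic function is Tikhomirov's device. Combining them gives a bound valid in all directions at each $n$. This removes the need for a Cramér–Wold argument with varying normalizations, a step whose pitfalls Biscio et al. (2018) discuss.

Third, Lemma A.2 absorbs a remainder into the quantity being bounded, as in Huber (1967) and Pakes and Pollard (1989). Han (2024, Corollary 7.1) uses differentiability that is uniform along a triangular array, as we do.

The devices are therefore classical, and our contribution is a shorter route to this theorem. The table compares it with the published proof and with the shortest alternative we know how to assemble from standard results.

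| Step | WLCM and the results they cite | Standard alternative | This paper |
|---|---|---|---|
| Score CLT | Stein's method | Bolthausen's splitting, a variance bound, tightness and subsequences, then Cramér–Wold | Identity (6), integrated once |
| Linearization | Theorem 5.9 of van der Vaart (1998), then a second-order expansion | Consistency, a mean-value expansion, and inversion of the sample Jacobian (Newey and McFadden, 1994) | One line for consistency, then identity (7) |

## 2 ENVIRONMENT

There are $n$ units, with outcomes $Y_i$, covariates $\boldsymbol X$, and treatment vector $\boldsymbol a$. They interact through a graph $G$, of which only a coarsening $G^*$ is recorded. A network model with true parameter $\theta_0$ is fitted to $G^*$, giving $\widehat\theta$. As in WLCM, probabilities and expectations are conditional on $(\boldsymbol a,\boldsymbol X,G^*)$.

The target $\beta_0$ lies in a compact set $\mathcal B\subset\mathbb R^p$, with $p$ fixed. As WLCM's expansion presupposes, $\mathcal B$ contains the segment from $\beta_0$ to each sufficiently close point of $\mathcal B$. This holds if $\beta_0$ is interior or $\mathcal B$ is convex. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_d$ for the $d$th basis vector.

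## 3 INFERENCE

### 3.1 PROXY MOMENTS AND AFFINITY SETS

Let $m_i(\beta,\theta)\in\mathbb R^p$ be the moment function of unit $i$, averaged over the unobserved edges under parameter $\theta$. The model gives $\mathbb E\,m_i(\beta_0,\theta_0)=0$. Put

$$
m_n(\beta,\theta)=\frac1n\sum_{i=1}^n m_i(\beta,\theta),\qquad
\psi_n(\beta)=m_n(\beta,\theta_0),\qquad
\mu_n(\beta)=\mathbb E\,\psi_n(\beta).
$$

The estimator $\widehat\beta\in\mathcal B$ is any measurable solution of $m_n(\widehat\beta,\widehat\theta)=0$. The Jacobian $D=D(\beta_0)=\mathbb E\,\nabla\psi_n(\beta_0)$ may depend on $n$. Like WLCM, we identify it with $\nabla\mu_n(\beta_0)$.

For $\alpha=(i,d)$, let $W_\alpha$ be the $d$th coordinate of $m_i(\beta_0,\theta_0)/n$. These variables are centered and are assumed square integrable. Each $\alpha$ has a nonrandom affinity set $\mathcal A(\alpha)$ of indices. With $\xi_\alpha=W_\alpha e_d$, define

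$$
M=\sum_\alpha\xi_\alpha=\psi_n(\beta_0),\qquad
T_\alpha=\sum_{\gamma\in\mathcal A(\alpha)}\xi_\gamma,\qquad
U_\alpha=M-T_\alpha,\qquad
Q=\sum_\alpha\xi_\alpha T_\alpha^\top. \tag{1}
$$

Thus $T_\alpha$ and $U_\alpha$ are the parts of the score $M$ inside and outside $\mathcal A(\alpha)$. The covariance matrix $\Gamma_n$ is assumed symmetric and positive definite. It may be either the within-affinity covariance $\mathbb EQ$ or the total covariance $\operatorname{Var}M$.

### 3.2 ASYMPTOTICS FOR ONE NETWORKED POPULATION

**Assumption 3.1 (Regularity conditions).**

***(A) Identification and smoothness***

*A1. For every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\beta\in\mathcal B,\ \|\beta-\beta_0\|>\epsilon}\|\mu_n(\beta)\|>0.$$

*A2. The maps $\psi_n$ and $\mu_n$ are differentiable on $\mathcal B$, and for $l\in\{0,1\}$,*
$$\sup_{\beta\in\mathcal B}\big\|\partial^{(l)}_\beta(\psi_n-\mu_n)(\beta)\big\|=o_P(1).$$

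*A3. There are a constant $K$ and a nondecreasing function $\omega$, both independent of $n$, with $\omega(x)\to0$ as $x\to0$, such that $\|D^{-1}\|\le K$ and*
$$\|\mu_n(\beta_0+h)-Dh\|\le\omega(\|h\|)\,\|h\|$$
*for all $\beta_0+h\in\mathcal B$ in a fixed neighborhood of $\beta_0$.*

***(B) Graph estimation***

*B1. $\|\widehat\theta-\theta_0\|=O_P(s(n))$, where $s(n)\to0$ is deterministic.*

*B2. For some $b_n=O_P(1)$ and all $\theta,\theta'$,*
$$\sup_{\beta\in\mathcal B}\|m_n(\beta,\theta)-m_n(\beta,\theta')\|\le b_n\|\theta-\theta'\|.$$

***(C) Dependence***

*C1. The affinity sets satisfy*
$$\sum_\alpha\mathbb E\big[|W_\alpha|\,\|T_\alpha\|^2\big]=o\big(\|\Gamma_n\|_F^{3/2}\big), \tag{2}$$
$$\mathbb E\|Q-\mathbb EQ\|_F^2=o\big(\|\Gamma_n\|_F^{2}\big), \tag{3}$$
$$\sum_\alpha\mathbb E\big[\|U_\alpha\|\,|\mathbb E(W_\alpha\mid U_\alpha)|\big]=o\big(\|\Gamma_n\|_F\big). \tag{4}$$

*C2. The ratio $\lambda_{\max}(\Gamma_n)/\lambda_{\min}(\Gamma_n)$ is bounded in $n$.*

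Conditions B1, B2, and C2 are those of WLCM. Condition A2 is weaker than theirs, which also covers $l=2$. The other conditions contain the two clarifications.

**Uniformity in $n$.** WLCM state A1 without a quantifier on $n$, and state A3 as a bound on the eigenvalues of $D$. Their proof uses the uniform versions above. It applies a consistency theorem for a fixed limiting map, treats the quadratic remainder as $o_P(\|\widehat\beta-\beta_0\|)$, and neglects that remainder relative to $D(\widehat\beta-\beta_0)$. If $\mu_n$ does not depend on $n$, their A1 and A3 imply ours. Their A3 also implies ours if the first two derivatives of $\mu_n$ are uniformly bounded, by Cramer's rule and Taylor's theorem. Example A.7 shows that none of the three uniformity requirements can be deleted.

**The affinity-set conditions.** Conditions (2)–(4) correspond to WLCM's displays (9)–(11). Written out, the left sides of (2) and (3) are

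$$
\sum_{d,d'}\sum_{i,j,k}\mathbb E\big[|W_{i,d}|W_{j,d'}W_{k,d'}\big]
\qquad\text{and}\qquad
\sum_{d,d'}\sum_{i,j,k,l}\operatorname{cov}\big(W_{i,d}W_{k,d'},\,W_{j,d}W_{l,d'}\big),
$$

where, in each product, the later factors range over the affinity set of the first. WLCM leave these ranges implicit. Without them, their (10) would make $(\mathbf 1^\top M)^2/\|\Gamma_n\|_F$ asymptotically nonrandom, which precludes a Gaussian limit.

We make three corrections to the printed displays:

- The first factor in (9) carries an absolute value.
- The bounds apply separately to the coordinate labels, so that different coordinates cannot cancel.
- The inner expectation in (11), printed as $\mathbb E[W_\alpha\boldsymbol W_{-\alpha}]$, is conditional. Here $\boldsymbol W_{-\alpha}$ lists the entries outside $\mathcal A(\alpha)$.

Examples A.4–A.6 show that the theorem fails if any one correction is omitted. Condition (4) asks no more than the corrected (11): by Jensen's inequality, its left side is at most $\sum_\alpha\mathbb E\|\boldsymbol W_{-\alpha}\,\mathbb E(W_\alpha\mid\boldsymbol W_{-\alpha})\|_1$.

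**Theorem 3.2 (WLCM's theorem, with the hypotheses made precise).** *Let $r(n)=\sqrt{\lambda_{\min}(\Gamma_n)}$. Under Assumption 3.1, if $s(n)=o(r(n))$, then*

$$\Gamma_n^{-1/2}D(\beta_0)(\widehat\beta-\beta_0)\to_d N(0,I_p).$$

*The same conclusion holds if C1 is replaced by any condition that ensures $\Gamma_n^{-1/2}\psi_n(\beta_0)\to_d N(0,I_p)$.*

The first assertion derives normality from the covariance conditions themselves. The second shows that our formulation of C1 gives up nothing, because WLCM use their C1 only to obtain this CLT for the score. Both assertions are proved in Appendix A.3.

## 4 CONCLUSION

Under uniform regularity, the coordinatewise affinity conditions, and $s(n)=o(r(n))$, asymptotic normality of the proxy-moment estimator follows from two elementary identities. The argument also removes the assumption on second derivatives and gives a finite-sample bound on the characteristic function of the score.

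The limitations of the original theorem remain. The dimension is fixed, $\Gamma_n$ must be well conditioned, and the rate $s(n)$ must be established for each measurement design. Estimating $\Gamma_n$ is a separate problem.

## A BACKGROUND AND PROOFS

We use two standard facts about random vectors in $\mathbb R^p$. By Lévy's continuity theorem, $Z_n\to_d Z$ if the characteristic functions of $Z_n$ converge pointwise to that of $Z$. By Slutsky's lemma, $Z_n\to_d Z$ implies $Z_n+o_P(1)\to_d Z$. We write $\mathrm i=\sqrt{-1}$.

### A.1 THE CHARACTERISTIC FUNCTION OF THE SCORE

Let $\delta_1$ and $\delta_3$ be the left sides of (2) and (4), and let $\delta_2=\mathbb E\|Q-\Gamma_n\|_F$.

**Lemma A.1.** *For centered, square-integrable $W_\alpha$ and every $v\in\mathbb R^p$,*

$$
\Big|\mathbb E\,e^{\mathrm iv^\top M}-e^{-v^\top\Gamma_nv/2}\Big|\le\tfrac16\|v\|^3\delta_1+\tfrac12\|v\|^2(\delta_2+\delta_3). \tag{5}
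$$

*Proof.* Let $x,x_\alpha,t_\alpha,u_\alpha$ be the inner products of $v$ with $M,\xi_\alpha,T_\alpha,U_\alpha$. Then $x=\sum_\alpha x_\alpha$, and $x=t_\alpha+u_\alpha$ for each $\alpha$. Put $\sigma^2=v^\top\Gamma_nv$ and, for $0\le\tau\le1$,

$$f(\tau)=e^{-(1-\tau^2)\sigma^2/2}\,\mathbb E\,e^{\mathrm i\tau x}.$$

The left side of (5) is $|f(1)-f(0)|$. Since $x$ is integrable, we may differentiate under the expectation, which gives $|f'(\tau)|\le|\mathbb E[(\tau\sigma^2+\mathrm ix)e^{\mathrm i\tau x}]|$. Expanding the right side verifies the identity

$$
(\tau\sigma^2+\mathrm ix)e^{\mathrm i\tau x}
=\mathrm i\sum_\alpha x_\alpha e^{\mathrm i\tau x}\big(1-\mathrm i\tau t_\alpha-e^{-\mathrm i\tau t_\alpha}\big)
+\tau\Big(\sigma^2-\sum_\alpha x_\alpha t_\alpha\Big)e^{\mathrm i\tau x}
+\mathrm i\sum_\alpha x_\alpha e^{\mathrm i\tau u_\alpha}. \tag{6}
$$

We bound the modulus of the expectation of each term.

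1. The first contributes at most $\tau^2\|v\|^3\delta_1/2$, because $|1-\mathrm iy-e^{-\mathrm iy}|\le y^2/2$ for real $y$.
2. The second contributes at most $\tau\|v\|^2\delta_2$, because $\sum_\alpha x_\alpha t_\alpha=v^\top Qv$.
3. The third contributes at most $\tau\|v\|^2\delta_3$, because $|e^{\mathrm iy}-1|\le|y|$ and, as $\mathbb Ex_\alpha=0$,
$$\mathbb E\big[x_\alpha e^{\mathrm i\tau u_\alpha}\big]=\mathbb E\big[\mathbb E(x_\alpha\mid U_\alpha)\,(e^{\mathrm i\tau u_\alpha}-1)\big].$$

Integrating over $0\le\tau\le1$ gives (5). □

### A.2 LINEARIZATION OF THE ESTIMATOR

**Lemma A.2.** *Under parts (A) and (B) of Assumption 3.1,*

$$\|D(\widehat\beta-\beta_0)+M\|\le O_P(s(n))+o_P(1)\,\|M\|.$$

*Proof.* Put $h=\widehat\beta-\beta_0$ and $\nu=\psi_n-\mu_n$. Since $m_n(\widehat\beta,\widehat\theta)=0$, part (B) gives

$$\|\psi_n(\widehat\beta)\|\le b_n\|\widehat\theta-\theta_0\|=O_P(s(n)).$$

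By A2, $\mu_n(\widehat\beta)=\psi_n(\widehat\beta)-\nu(\widehat\beta)=o_P(1)$, so A1 forces $h=o_P(1)$. Because $\nu(\beta_0)=M$, we have the identity

$$
Dh+M=\psi_n(\widehat\beta)-\big[\mu_n(\widehat\beta)-Dh\big]-\big[\nu(\widehat\beta)-\nu(\beta_0)\big]. \tag{7}
$$

Let $\eta=\omega(\|h\|)+\sup_{\mathcal B}\|\nabla\nu\|$, which is $o_P(1)$. With probability tending to one, A3 and the mean value inequality bound the sum of the norms of the two brackets by

$$\eta\|h\|\le K\eta\,\|Dh\|\le K\eta\,\big(\|Dh+M\|+\|M\|\big).$$

Also with probability tending to one, $K\eta\le1/2$. Rearranging then gives

$$\|Dh+M\|\le2\|\psi_n(\widehat\beta)\|+2K\eta\,\|M\|.\qquad\square$$

### A.3 PROOF OF THEOREM 3.2

*Proof.* Write $r=r(n)$. By C2, $\|\Gamma_n\|_F=O(r^2)$.

**The score.** We have $\operatorname{Var}M-\mathbb EQ=\sum_\alpha\mathbb E[\mathbb E(\xi_\alpha\mid U_\alpha)U_\alpha^\top]$, whose Frobenius norm is at most $\delta_3$. Hence $\delta_2\le(\mathbb E\|Q-\mathbb EQ\|_F^2)^{1/2}+\delta_3$ for either choice of $\Gamma_n$. Condition C1 therefore gives $\delta_1=o(r^3)$ and $\delta_2+\delta_3=o(r^2)$.

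Fix $t\in\mathbb R^p$ and take $v=\Gamma_n^{-1/2}t$ in (5). Then $v^\top\Gamma_nv=\|t\|^2$ and $\|v\|\le\|t\|/r$, so the right side tends to zero. Lévy's theorem yields

$$\Gamma_n^{-1/2}M\to_dN(0,I_p). \tag{8}$$

**The estimator.** By (8) and C2, $\|M\|=O_P(r)$. Lemma A.2 and $s(n)=o(r)$ give $D(\widehat\beta-\beta_0)+M=o_P(r)$. Since $\|\Gamma_n^{-1/2}\|=1/r$,

$$\Gamma_n^{-1/2}D(\widehat\beta-\beta_0)=-\Gamma_n^{-1/2}M+o_P(1)\to_dN(0,I_p).$$

Condition C1 was used only to obtain (8), so the second assertion follows as well. □

### A.4 WHY THE HYPOTHESES MUST BE MADE PRECISE

In each example the graph plays no role, so part (B) holds with $\widehat\theta=\theta_0$ and $s(n)=1/n$. We take

$$m_i(\beta,\theta)=Y_i-g_n(\beta),\qquad\beta_0=0,\qquad\mathcal B=[-2,2]^p,\qquad\Gamma_n=\operatorname{Var}\overline Y,$$

where $\overline Y$ is the sample mean and $n\ge2$. The affinity set of $(i,d)$ consists of all coordinates of unit $i$. The eigenvalues of $\Gamma_n$ will always be of order $1/n$, and $\psi_n-\mu_n=\overline Y$ is constant in $\beta$. Thus C2, the rate requirement, and A2 (including $l=2$) all hold.

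Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent uniform signs, and put $Z_n=\Gamma_n^{-1/2}D\widehat\beta$. In the first three examples $g_n(\beta)=\beta$, so part (A) holds and $\widehat\beta=\overline Y$.

**Example A.4 (The absolute value).** Let $p=1$, $Y_1=\sqrt n\,\varepsilon_1$, and $Y_i=0$ for $i>1$. The left sides of WLCM's printed (9)–(11) vanish, whatever the ranges of summation. So do those of (3) and (4). Yet $Z_n=-\varepsilon_1$.

**Example A.5 (Cancellation between coordinates).** Let $p=2$, $Y_1=\sqrt n\,\varepsilon_1(1,-1)^\top$, and $Y_i=\varepsilon_i(1,1)^\top$ for $i>1$. The eigenvalues of $\Gamma_n$ are $2/n$ and $2(n-1)/n^2$. All products $W_{i,d}W_{i,d'}$ are constant and the units are independent, so the second and third affinity sums vanish. The first, with the absolute value but pooled over all coordinate labels, is

$$\sum_{i,d}\mathbb E\big[|W_{i,d}|\,(W_{i,1}+W_{i,2})^2\big]=8(n-1)/n^3=o(n^{-3/2}).$$

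Yet the component of $Z_n$ along $(1,-1)^\top/\sqrt2$ is $-\varepsilon_1$.

**Example A.6 (The conditional expectation).** We use a classical construction of pairwise independent signs. Let $p=1$ and $n=2^k-1$, and let the $Y_i$ be the products of $\varepsilon_1,\ldots,\varepsilon_k$ over all nonempty subsets. Conditions (2) and (3) hold, and $\mathbb E[W_\alpha\boldsymbol W_{-\alpha}]=0$. But $n\overline Y=\prod_{j\le k}(1+\varepsilon_j)-1$ equals $-1$ with probability $1-2^{-k}$. Hence $Z_n\to0$ in probability along these values of $n$.

**Example A.7 (Uniformity).** Let all coordinates of all $Y_i$ be independent uniform signs. Then $\Gamma_n=I_p/n$ and C1 holds. Each case below satisfies WLCM's printed part (A) and violates just one of our three uniformity requirements.

(a) *Separation.* Let $p=1$ and $g_n(\beta)=\beta\{(\beta-1)^2+n^{-2}\}$. The equation $g_n(\beta)=\overline Y$ always has a root in $\mathcal B$. If $\overline Y>0$, then $g_n(1)\le\overline Y\le g_n(2)$, so the largest root is at least $1$. This event has probability tending to $1/2$, so the largest root is inconsistent.

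(b) *Differentiability.* Let $p=1$ and $g_n(\beta)=\beta+n\beta^3$. Then $Z_n+Z_n^3=-\sqrt n\,\overline Y$. The limit $Z$ of $Z_n$ satisfies $Z+Z^3\sim N(0,1)$, so $\mathbb EZ^2<1$.

(c) *Invertibility.* Let $p=2$ and $g_n(x,y)=(x+ny,\ y-x^3)^\top$. Both eigenvalues of $D$ equal $-1$, but $\|D^{-1}\|\to\infty$. Condition A1 holds, because $g_n(x_n,y_n)\to0$ forces first $y_n\to0$ and then $x_n\to0$. Substituting $y=(e_1^\top\overline Y-x)/n$ and applying the intermediate value theorem shows that a root exists in $\mathcal B$. Every root has $|y|\le3/n$, so the second coordinate of $Z_n$, which is $-\sqrt n\,y$, tends to zero.
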